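# Data Value at Initialization: An Entropy Law for the NTK Score and a Critical Dimension for Three-Phase Scaling

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang et al. describe three phases of learning from real–synthetic mixtures, and they value such mixtures with a score containing a neural tangent kernel (NTK) term. We ask whether this term detects the three phases, and what it measures. For wide ReLU networks and smooth labels on a manifold of dimension $d\ge3$, we prove that it is asymptotically independent of the labels. It is produced by the random initial function, and after rescaling it converges to an explicit function of the Rényi entropy of order $1-2/d$ of the inputs. In a long-tail model with Zipf exponent $\beta$, this yields a critical dimension $2\beta/(\beta-1)$. For $d\ge3$ below it, the term has three phases but reaches the last one late. Above it, the phases disappear. These results follow from a Beardwood–Halton–Hammersley theorem for kernel interpolation, which also gives the exact asymptotics of the maximum likelihood scale of an undersmoothed Gaussian process under every sampling distribution.

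## 1 Introduction

Training sets increasingly combine real examples with generated ones, and generators tend to omit rare knowledge. Wang et al. [1] model real knowledge by a Zipf law with exponent $\beta$ and synthetic knowledge by its truncation at rank $k$. When a proportion $\alpha$ of the data is real, they find three phases of learning, separated by the sample sizes $k^\beta$ and $k^\beta/\alpha$. They also propose a training-free valuation score. Following [2, 3], one of its terms is

$$
N(S)=\sqrt{Q(S)/n},\qquad Q(S)=\hat y^\top\Theta_S^{-1}\hat y,\qquad \hat y=y-f_0(x). \tag{1}
$$

Here $S$ is a sample of size $n$, $\Theta_S$ is its NTK Gram matrix, and $f_0$ is the network at initialization.

The link between the phases and the score is informal. Wang et al. suggest that $N$ separates useful from redundant data once the head has been learned. They also observe that its normalized values change little under subsampling. In that experiment each contributor holds a single class, so its labels are constant. This raises two questions. **(Q1)** Does the NTK term have the same breakpoints as the learning curve? **(Q2)** What does it measure when the labels are this simple, and why is it stable?

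For **(Q1)**, we determine the order of $\mathbb EN^2$ uniformly in $n$, $k$ and $\alpha$. The answer depends on the dimension $d$ of the set of inputs that express one item of knowledge. If an item is a single input, the breakpoints agree. For $d\ge3$, the second breakpoint is delayed or absent. Subtracting the initial function restores it.

For **(Q2)**, we prove that for a network with $L$ hidden layers,

$$
N(S)\sim\sqrt{\frac{c_d}{L+1}}\;\Big(\frac{e^{H}}{n}\Big)^{1/d}\qquad\text{almost surely},
$$

where $H$ is the Rényi entropy of order $1-2/d$ of the input density. The constant $c_d$ depends only on $d$ and tends to $e/(3\pi)$ as $d\to\infty$.

## 2 Preliminary

**Notations.** The inputs lie on a closed smooth $d$-dimensional submanifold $M$ of a Euclidean unit sphere. It may be disconnected, and we assume that it contains no antipodal pair. Appending a constant coordinate before normalizing ensures the latter. Repeated inputs appear once in Gram matrices but are all counted in $n$. We write $\asymp$ for equality up to positive constant factors, and $c$ for constants that may change between lines. The proportion $\alpha$ is called $\pi$ in [1].

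**Network at Initialization.** Let

$$
\kappa_0(t)=1-\frac{\arccos t}{\pi},\qquad \kappa_1(t)=t\,\kappa_0(t)+\frac{\sqrt{1-t^2}}{\pi}.
$$

Starting from $\sigma^{(0)}(t)=\theta^{(0)}(t)=t$, set

$$
\sigma^{(l)}=\kappa_1\circ\sigma^{(l-1)},\qquad \theta^{(l)}=\theta^{(l-1)}\cdot(\kappa_0\circ\sigma^{(l-1)})+\sigma^{(l)}.
$$

Fix $L\ge1$ and write $\theta=\theta^{(L)}$ and $\sigma=\sigma^{(L)}$. An infinitely wide fully connected ReLU network has NTK $\Theta(x,x')=\theta(x\cdot x')$. Its initial function $f_0$ is a centered Gaussian process with covariance $\Sigma(x,x')=\sigma(x\cdot x')$, independent of the data [4]. We work in this limit.

The reproducing kernel Hilbert space of $\Theta$ on $M$ is denoted $\mathcal H$. It contains all smooth functions. In particular, it contains a label function for a single class, or for finitely many classes with disjoint closed supports.

**Long-Tail Mixtures.** As in [1], let $p_i\propto i^{-\beta}$ with $\beta>1$, let $p'$ be $p$ conditioned on $i\le k$, and let $q=\alpha p+(1-\alpha)p'$.

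To evaluate a kernel, we must attach inputs to the items. Fix a law $\mu$ on $M$ and place copies $(M_i,\mu_i)$ of $(M,\mu)$ in mutually orthogonal subspaces. An example is obtained by drawing $i\sim q$ and then $x\sim\mu_i$. Its label is a number $y_i\in[0,1]$ depending only on $i$. We allow $d=0$, meaning that $M$ is one point.

**Problem Definition.** We seek the order of $N(S)$ for long-tail mixtures, and its exact asymptotics for an arbitrary law on $M$.

## 3 Theoretical Analysis

We first state the phases of the NTK term and then the limit law behind them. Proofs are in Appendix A.

**Phase Transitions of the NTK Term.** Put $\gamma=1-2/d$ for $d\ge3$, and $\gamma=0$ for $d\le1$.

> **Theorem 1 (Critical Dimension).** Let $d\ne2$, and assume that $\mu$ has a density if $d\ge3$. Let $S$ consist of $n$ independent examples from the long-tail mixture. The following estimates hold uniformly in $n,k\ge1$, in $\alpha\in(0,1]$, and in the labels.
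>
> **(i)** If $d<2\beta/(\beta-1)$, set $n_*=k^\beta\alpha^{-1/(1-\beta\gamma)}$. Then
> $$
> \mathbb EN(S)^2\asymp
> \begin{cases}
> n^{1/\beta-1}, & n\le k^\beta,\\
> k^{1-\beta}(n/k^\beta)^{\gamma-1}, & k^\beta\le n\le n_*,\\
> \alpha(\alpha n)^{1/\beta-1}, & n\ge n_*.
> \end{cases}
> $$
> **(ii)** If $d=2\beta/(\beta-1)$, then
> $$
> \mathbb EN(S)^2\asymp n^{-2/d}\big[1+\log\min(k,n^{1/\beta})+\alpha^\gamma\log(e+\alpha n)\big].
> $$
> **(iii)** If $d>2\beta/(\beta-1)$, then $\mathbb EN(S)^2\asymp n^{-2/d}$.

**Remark #1:** For $d\le1$, we have $n_*=k^\beta/\alpha$, the second breakpoint of [1]. For $\beta=2$, the exponent in their image experiment, dimension three gives $n_*=k^2/\alpha^3$. From dimension five onward, neither $k$ nor $\alpha$ affects the order of the term.

**Remark #2:** The real probability of unseen knowledge has order $n^{1/\beta-1}$ in the first phase and then levels off at $k^{1-\beta}$ [5, 6]. In case (i), $\mathbb EN^2$ follows it through the first phase. During the plateau, however, $\mathbb EN^2$ falls faster than before.

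**Entropy Law.** The exponent $\gamma$ is the growth exponent of the cost of interpolating $f_0$ within one item.

> **Theorem 2 (Entropy Law for the NTK Term).** Let $d\ge3$. Let $\mu$ be any probability measure on $M$, and let $\rho$ be the density of its absolutely continuous part. Let $S_n$ consist of $n$ independent inputs from $\mu$, labeled by any $y\in\mathcal H$. Then, almost surely and in $L^1$,
> $$
> n^{2/d}N(S_n)^2\longrightarrow\frac{c_d}{L+1}\int_M\rho^{1-2/d}.
> $$
> The constant $c_d\in(0,\infty)$ depends only on $d$, and $c_d\to e/(3\pi)$ as $d\to\infty$.

**Remark #1:** If $\mu$ has a density, the integral is $e^{2H/d}$, where $H=(1-\gamma)^{-1}\log\int\rho^\gamma$. The limit depends on neither the labels nor the realization of $f_0$.

**Remark #2:** With $f_0=0$, we would have $Q(S_n)\le\|y\|_{\mathcal H}^2$ for all $n$. Thus the growth of $Q$ comes entirely from the initial function.

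**General Kernels.** Let $M$ now be any closed Riemannian manifold of dimension $d\ge1$. For $a>0$ and $s>d/2$, say that a positive semidefinite kernel $G$ has *type* $(a,s)$ if its integral operator $T_G$ is a classical pseudodifferential operator with principal symbol $a|\xi|^{-2s}$. The Whittle–Matérn kernels, with $T_G=a(\tau^2-\Delta)^{-s}$, are examples.

> **Theorem 3 (Interpolating a Smoother Gaussian Process).** Let $\Theta$ have type $(a,s)$ with $T_\Theta$ injective, and let $\Sigma$ have type $(a',s+\nu/2)$, where $0<\nu<d$. Put $\gamma=1-\nu/d$. Take $\mu,\rho,S_n,y$ as in Theorem 2, and let $f_0$ be an independent centered Gaussian process with covariance $\Sigma$. Then, almost surely and in $L^1$,
> $$
> n^{-\gamma}Q(S_n)\longrightarrow\frac{a'}{a}\,b(d,s,\nu)\int_M\rho^\gamma .
> $$
> Let $\omega_d$ be the volume of the unit ball, $R_d=2\pi\omega_d^{-1/d}$, and $z=\pi d/(2s)$. The constant satisfies
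> $$
> 0\le R_d^{\nu}\,b(d,s,\nu)-\frac{z}{\sin\gamma z}\Big(\frac{\sin z}{\pi}\Big)^{\gamma}\le\frac1\gamma\Big(1-\frac d{2s}\Big)^{\gamma}. \tag{2}
> $$

**Remark:** The quantity $Q/n$ is the maximum likelihood estimate of $t$ in the model $\hat y\sim\mathcal N(0,t\Theta_S)$. Theorem 3 gives its exact asymptotics when the assumed kernel is too rough by $\nu/2$ derivatives. No separation of the inputs or regularity of $\mu$ is required.

## 4 Implications for the Valuation Method

We return to ReLU networks with $d\ge3$ and $\gamma=1-2/d$.

> **Corollary 4 (Subsampling, Pooling and Truncation).** Let finitely many contributors have independent samples $S^{(j)}$ from laws on $M$ whose absolutely continuous parts have densities $\rho_j$. Let the labels come from a common $y\in\mathcal H$.
>
> **(a)** Suppose that the numbers $(\int\rho_j^\gamma)^{1/2}$ are not all equal. As a common sample size tends to infinity, the min–max normalization of the scores $N(S^{(j)})$ converges almost surely to that of these numbers.
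>
> **(b)** If $|S^{(j)}|/n\to t_j>0$, then for every coalition $J$, in $L^1$,
> $$
> n^{-\gamma}Q\Big(\bigcup_{j\in J}S^{(j)}\Big)\longrightarrow\frac{c_d}{L+1}\int_M\Big(\sum_{j\in J}t_j\rho_j\Big)^\gamma .
> $$
> The limit game is monotone and submodular. Contributors with singular laws have Shapley value zero in it.
>
> **(c)** Let $\rho'$ be a density $\rho$ conditioned on a set $\{\rho\ge t\}$ of probability in $(0,1)$. The limit in Theorem 2 for $\alpha\rho+(1-\alpha)\rho'$ is concave and strictly increasing in $\alpha$, with infinite slope at $\alpha=0$.

Part (a) provides a mechanism for the stability reported in [1, Section 5.4]. Parts (b) and (c) show that $Q$ behaves like a measure of diversity. For example, a generator confined to a lower-dimensional set adds nothing at leading order. The sign assigned to $N$ therefore matters: used as a penalty, it favors truncated synthetic data over real data.

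Stability depends on the absence of label noise.

> **Proposition 5 (Reversal under Noise).** Add independent centered noise of variance $\varepsilon^2$ to the labels $y\in\mathcal H$. Let $S^{(1)}$ be uniform on $M$ and $S^{(2)}$ uniform on a sufficiently small geodesic ball, both of size $n$. There are positive constants $n_0,c',c''$, independent of $\varepsilon>0$, such that for $n\ge n_0$ the difference $\mathbb EN(S^{(1)})^2-\mathbb EN(S^{(2)})^2$ is positive if $n\le c'\varepsilon^{-2d/3}$ and negative if $n\ge c''\varepsilon^{-2d/3}$.

Finally, one can center the network by subtracting its initial output. This leaves $\Theta$ unchanged and replaces $\hat y$ by $y$.

> **Proposition 6 (Centering Restores the Breakpoints).** In the long-tail model, let $f_0=0$ and let the item labels $y_i$ be independent fair bits. Then, in every dimension, the three estimates of Theorem 1(i) hold with $\gamma=0$ and $n_*=k^\beta/\alpha$.

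## 5 Related Work

**Data Valuation and Initialization.** Arora et al. [2] bound generalization by $y^\top\Theta_S^{-1}y$, using a small initialization to make $f_0$ negligible. DAVINZ [3] and Wang et al. [1] use the residual version (1). Zhang et al. [7] and Chen, Li and Lin [8] show that a random initial function can harm prediction, and removing it is a known remedy. We determine its effect on the valuation score. Tamine et al. [9] study Shapley values of smooth utilities as the number of contributors grows, whereas our datasets grow. Proposition 5 uses nearest-neighbor norm estimates of the kind employed by Rakhlin and Zhai [10].

**Scale Estimation.** The closest results to Theorem 3 concern misspecified Gaussian processes. Karvonen and Bachoc [11, Theorem 4.2] determine the order of the expected scale estimate for quasi-uniform inputs when the assumed kernel is at least as smooth as the true one. They note that few bounds are available in the opposite case, which is ours. Korte-Stapff et al. [12] treat oversmoothing on manifolds. Naslidnyk et al. [13] treat undersmoothing for the Brownian motion kernel on an interval. We know of no earlier exact limit for undersmoothing with random inputs in general dimension.

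**Euclidean Functionals.** Limits of the form $n^{1-\nu/d}\int\rho^{1-\nu/d}$ originate with Beardwood, Halton and Hammersley [14] and underlie graph-based entropy estimators [15]. We borrow Rhee's use of smoothness and isoperimetry [16]. The dimension count in Lemma 2 is in the spirit of Landau [17]. The differential inequality there is a rigorous one-sided version of a learning-curve approximation of Sollich and Halees [18].

## 6 Conclusion

For smooth labels, the NTK term measures the entropy of the inputs through the cost of interpolating the initial function. This makes it stable under subsampling. It also lets variation within frequent items hide the arrival of rare ones. Our results take the width to infinity first and keep $d$ fixed, and Theorem 1 assumes orthogonal items. We prove no rate of convergence, and we have not tested the predictions on finite or pretrained networks.

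## A Proofs of Theoretical Analysis

We prove Theorem 3 first and then specialize it. In Sections A.1–A.4 we rescale so that $a=a'=1$. Besides the symbol calculus, we use three facts about classical pseudodifferential operators on a closed manifold.

**(F1) Gårding's inequality** [19]. If $W$ is symmetric of real order $2t$ with strictly positive principal symbol, then $\langle W\phi,\phi\rangle\ge c\|\phi\|_{H^t}^2-c'\|\phi\|_{H^{t-1}}^2$ with $c>0$. By compactness, the form is nonnegative on a subspace of $H^t$ of finite codimension.

**(F2) Singular values** [20]. If $W$ has order $-\nu<0$ and principal symbol $w$, not necessarily elliptic, then its singular values on $L^2$ satisfy
$$
j\,s_j(W)^{d/\nu}\longrightarrow(2\pi)^{-d}\operatorname{vol}\{(x,\xi):|w(x,\xi)|>1\}.
$$

**(F3) Kernels** [19]. Suppose that a kernel is smooth off the diagonal. Suppose also that, in charts and modulo arbitrarily smooth remainders, it expands in terms homogeneous in $h=x-x'$ of degrees $j,j+1,\dots$, where $j\ge1$ is an integer, each smooth in $x$ and in $h\ne0$. Then its operator is classical of order $-d-j$. The principal symbol is the Fourier transform in $h$ of the first term, times the volume density.

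For bounded self-adjoint operators, write $A\lessapprox B$ if $A\preceq B+F$ for some finite-rank $F\succeq0$. This holds whenever $B-A$ is nonnegative on a subspace of finite codimension.

### A.1 Reduction to a Trace

The operator $T_\Theta$ is elliptic, nonnegative and injective. Hence it is an isomorphism $H^{-s}(M)\to H^s(M)$ with a pseudodifferential inverse. It follows that $\mathcal H=H^s(M)$, with the equivalent norm $\|u\|_{\mathcal H}^2=\langle T_\Theta^{-1}u,u\rangle$. Gram matrices on distinct points are invertible, and $Q(S)$ is the least squared norm of an interpolant of $\hat y$.

In a reproducing kernel Hilbert space, let $e_x$ represent evaluation at $x$. Let $P_\eta$ be the projection onto the closed span of $\{e_x:x\in\eta\}$. Consider a centered Gaussian process with covariance $G(x,x')=\langle C_Ge_x,e_{x'}\rangle$, where $C_G\succeq0$ is bounded. Its minimum-norm interpolant $u$ on $\eta$ satisfies

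$$
\operatorname{Cov}(u)=P_\eta C_GP_\eta,\qquad \mathbb E\|u\|^2=\operatorname{tr}(P_\eta C_GP_\eta). \tag{3}
$$

Indeed, $u$ lies in the range of $P_\eta$, and the two operators have the same matrix entries on the $e_x$, $x\in\eta$. We use (3) for finite $\eta$, and also for locally finite $\eta\subset\mathbb R^d$ with compactly supported $G$. In both cases only finitely many data values are nonzero, so $u$ exists.

In $\mathcal H$ we have $C_G=T_GT_\Theta^{-1}$. Suppose that this operator has order $-\nu$, and that its principal symbol is at most $2|\xi|^{-\nu}$ and vanishes outside $V\subset M$. Conjugating by $(1-\Delta)^{s/2}$ and applying (F2), we find that its eigenvalues satisfy

$$
\limsup_{j\to\infty} j^{\nu/d}\lambda_j(C_G)\le c\operatorname{vol}(V)^{\nu/d}, \tag{4}
$$

with $c$ independent of $G$ and $V$. Define
$$
D(S)=\operatorname{tr}(P_SC_\Sigma)=\operatorname{tr}(\Theta_S^{-1}\Sigma_S).
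$$
For $S\subset S'$, the operator $P_{S'}-P_S$ is a projection of rank $|S'\setminus S|$. Thus

$$
0\le D(S')-D(S)\le c\sum_{j\le|S'\setminus S|}j^{-\nu/d}. \tag{5}
$$

This holds for every $\nu>0$. For $\nu<d$, comparing two arbitrary finite sets with their union gives

$$
|D(S)-D(S')|\le c\,|S\triangle S'|^\gamma. \tag{6}
$$

### A.2 Localization

All frequency integrals below are taken with respect to $d\xi/(2\pi)^d$. Let $w_\tau(\xi)=(\tau^2+|\xi|^2)^{-s}$, and let $\mathcal E_\tau$ be $H^s(\mathbb R^d)$ with squared norm $\int|\hat u|^2/w_\tau$. Let $\Theta^\flat$ and $\Sigma^\flat$ be the stationary kernels with spectral densities $w_1$ and $(1+|\xi|^2)^{-s-\nu/2}$. For real $\chi\in C_c^\infty(\mathbb R^d)$, put
$$
G_\chi(x,x')=\chi(x)\Sigma^\flat(x-x')\chi(x').
$$
Denote the trace in (3), for this covariance and the space $\mathcal E_1$, by $D^\flat(\eta;\chi)$.

Cover $M$ by finitely many geodesic balls $U_j$ of radius $r$, identified with Euclidean balls by normal coordinates. Choose $\chi_j\in C_c^\infty(U_j)$ with $\sum_j\chi_j^2=1$. Extend $G_j=G_{\chi_j}$ by zero to $M\times M$, and put $D_j(S)=\operatorname{tr}(P_SC_{G_j})$, computed in $\mathcal H$.

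> **Lemma 1.** Let $\epsilon\in(0,1)$. If $r$ is small enough, there is a constant $c$, depending on the cover and cutoffs, such that for all finite $S\subset M$ and all locally finite $\eta\subset\mathbb R^d$:
>
> (a) each of $D(S)$ and $\sum_jD_j(S)$ is at most $1+\epsilon$ times the other, plus $c$;
>
> (b) if $\eta\cap U_j\subset S$, then $D^\flat(\eta;\chi_j)\le(1+\epsilon)D_j(S)+c$;
>
> (c) if $S\cap U_j\subset\eta$, then $D_j(S)\le(1+\epsilon)D^\flat(\eta;\chi_j)+c$.

*Proof.* The metrics and volume densities in the charts tend uniformly to the Euclidean ones as $r\to0$.

(a) Put $\Sigma'=\sum_jG_j$. For small $r$, the ratio of the principal symbols of $T_{\Sigma'}$ and $T_\Sigma$ lies strictly between $(1+\epsilon)^{-1}$ and $1+\epsilon$. With $\phi=T_\Theta^{-1}u$, we have $\langle C_Gu,u\rangle_{\mathcal H}=\langle T_G\phi,\phi\rangle$. So (F1) gives
$$
C_\Sigma\lessapprox(1+\epsilon)C_{\Sigma'},\qquad C_{\Sigma'}\lessapprox(1+\epsilon)C_\Sigma .
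$$
Take traces against $P_S$, using $\operatorname{tr}(P_SF)\le\operatorname{tr}F$.

(b) Choose $\zeta\in C_c^\infty(U_j)$ with $0\le\zeta\le1$ and $\zeta=1$ on $\operatorname{supp}\chi_j$. Let $A:\mathcal H\to\mathcal E_1$ be multiplication by $\zeta$. The form $\|Au\|^2$ is given by an operator on $M$ whose principal symbol is strictly less than $(1+\epsilon)|\xi|^{2s}$. By (F1), $A^*A\preceq(1+\epsilon)I+F$ with $F\succeq0$ of finite rank.

Let $g$ be a centered Gaussian process with covariance $G_j$, and let $u\in\mathcal H$ be its minimum-norm interpolant on $S$. Since $g$ vanishes outside $\operatorname{supp}\chi_j$, the function $Au$ interpolates $g$ on all of $\eta$. By (3),
$$
D^\flat(\eta;\chi_j)\le\mathbb E\|Au\|^2\le(1+\epsilon)D_j(S)+\|C_{G_j}\|\operatorname{tr}F.
$$

(c) Let $B:\mathcal E_1\to\mathcal H$ be multiplication by $\zeta$. Then $\|B^*u\|^2=\langle T_G\phi,\phi\rangle$, where $G(x,x')=\zeta(x)\Theta^\flat(x-x')\zeta(x')$ and $\phi=T_\Theta^{-1}u$. Comparing this with $\|u\|^2=\langle T_\Theta\phi,\phi\rangle$ through (F1) gives $BB^*\lessapprox(1+\epsilon)I$. By polar decomposition, $B^*B\lessapprox(1+\epsilon)I$ as well. If $u\in\mathcal E_1$ interpolates $g$ on $\eta$, then $Bu$ interpolates it on $S$. Conclude as in (b). ∎

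### A.3 Homogeneous Poisson Samples

Let $\eta_\lambda$ be a Poisson process of intensity $\lambda$ on $\mathbb R^d$. On $\mathcal E_\tau$, the operator $\mathbb EP_{\eta_\lambda}$ is a nonnegative contraction commuting with translations. It is therefore a Fourier multiplier, with an even symbol $m_{\lambda,\tau}$ taking values in $[0,1]$.

Define $R_*$ by $\int\log\big(1+(R_*/|\xi|)^{2s}\big)=1$.

> **Lemma 2.** We have $\int m_{\lambda,\tau}\le\lambda$. Moreover, almost everywhere,
> $$
> m_{1,\tau}\ge\frac{R_*^{2s}w_\tau}{1+R_*^{2s}w_\tau}.
> $$

*Proof.* We omit $\tau$ from the subscripts. Let $(\psi_i)$ be an orthonormal basis of $L^2([0,1]^d)$, and put $f_i=(\tau^2-\Delta)^{-s/2}\psi_i$. The integer translates of all the $f_i$ form an orthonormal family in $\mathcal E$. For a cube $W$, the squared norms of their images under $P_{\eta_\lambda\cap W}$ therefore sum to at most $|\eta_\lambda\cap W|$.

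Keep only the translates by lattice points of $W$ at distance at least $R$ from its boundary. Take expectations, divide by $|W|$, and let $W$ grow. Stationarity and monotonicity of the projections give
$$
\sum_i\mathbb E\|P_{\eta_\lambda\cap B(0,R)}f_i\|^2\le\lambda .
$$
As $R\to\infty$, the left side increases to $\int m_\lambda\sum_i|\hat\psi_i|^2$. Parseval's identity gives $\sum_i|\hat\psi_i(\xi)|^2=1$, which proves the first claim.

For the second, put $Z=I-P_{\eta_\lambda}$. Fix a real $g$ with $\|g\|_{L^2}=1$, and define $f$ by $\hat f=w\hat g$. Set
$$
h(\lambda)=\mathbb E\|Zf\|^2=\int(1-m_\lambda)w|\hat g|^2,\qquad v(\lambda)=\mathbb E\|Ze_x\|^2=\int(1-m_\lambda)w .
$$
Both functions are nonincreasing, and $v>0$.

Adding a point $x$ lowers $\|Zf\|^2$ by $(Zf)(x)^2/\|Ze_x\|^2$. By Cauchy–Schwarz, the mean decrease is at least $(\mathbb EZf)(x)^2/v(\lambda)$. Raise the intensity by $\delta$ and consider the event that exactly one new point falls in $W$. This gives
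$$
h(\lambda)-h(\lambda+\delta)\ge\frac{\delta e^{-\delta|W|}}{v(\lambda)}\int_W(\mathbb EZf)(x)^2\,dx .
$$
Let $\delta\to0$ and then $W\uparrow\mathbb R^d$. By Plancherel and Jensen, wherever $h$ is differentiable,
$$
-h'\ge\frac1v\int(1-m_\lambda)^2w^2|\hat g|^2\ge\frac{h^2}{v}.
$$
Put $\Phi(\lambda)=\int_0^\lambda dt/v(t)$. The increment of the monotone function $1/h$ is at least the integral of its derivative. Hence $h(\lambda)\le h(0)/(1+\Phi(\lambda)h(0))$, which is also trivially true if $h(\lambda)=0$. Concentrating $|\hat g|^2$ at $\pm\xi$ and using Lebesgue differentiation, we obtain

$$
1-m_\lambda\le\frac1{1+\Phi(\lambda)w}\quad\text{a.e.} \tag{7}
$$

The function $\Phi$ is locally Lipschitz. By (7), for almost every $\lambda$,
$$
\frac{d}{d\lambda}\int\log(1+\Phi w)=\frac1v\int\frac{w}{1+\Phi w}\ge1 .
$$
So $\int\log(1+\Phi(1)w)\ge1$. Since $w\le|\xi|^{-2s}$, this forces $\Phi(1)\ge R_*^{2s}$. Insert this into (7). ∎

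> **Lemma 3.** There is a constant $b=b(d,s,\nu)$ satisfying (2) such that, for every real $\chi\in C_c^\infty(\mathbb R^d)$,
> $$
> \lim_{\lambda\to\infty}\lambda^{-\gamma}\,\mathbb ED^\flat(\eta_\lambda;\chi)=b\int\chi^2\,dx .
> $$

*Proof.* For $f\in H^s(\mathbb R^d)$,
$$
\int\frac{m_{1,\tau}}{w_\tau}|\hat f|^2=\mathbb E\min\{\|u\|_{\mathcal E_\tau}^2:u=f\text{ on }\eta_1\}.
$$
The right side is nondecreasing in $\tau$, so $m_{1,\tau}/w_\tau$ is almost everywhere nondecreasing in $\tau$. Also $w_\tau\to|\xi|^{-2s}$ as $\tau\to0$. Thus $m_{1,\tau}$ converges almost everywhere along every sequence $\tau\downarrow0$, to a limit $m$ independent of the sequence. Define $b=\int m|\xi|^{-\nu}$.

Let $(g_i)$ be an orthonormal basis of the reproducing kernel Hilbert space of $\Sigma^\flat$. Then $C_{G_\chi}=\sum_i(\chi g_i)\otimes(\chi g_i)$, so $D^\flat(\eta;\chi)=\sum_i\|P_\eta(\chi g_i)\|^2$. Taking expectations and using Parseval gives
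$$
\mathbb ED^\flat(\eta_\lambda;\chi)=\int m_{\lambda,1}\Gamma,\qquad
\Gamma=\frac1{w_1}\sum_i|\widehat{\chi g_i}|^2=\frac{|\hat\chi|^2*\widehat{\Sigma^\flat}}{w_1}.
$$
By Peetre's inequality and dominated convergence, $|\xi|^\nu\Gamma(\xi)$ is bounded and tends to $\int\chi^2dx$ at infinity.

Put $\tau=\lambda^{-1/d}$. Dilation gives $m_{\lambda,1}(\xi)=m_{1,\tau}(\tau\xi)$, and so
$$
\lambda^{-\gamma}\mathbb ED^\flat(\eta_\lambda;\chi)=\int m_{1,\tau}(\xi)\,\tau^{-\nu}\Gamma(\xi/\tau).
$$
On $|\xi|\le R$, the integrand is dominated by the integrable function $c|\xi|^{-\nu}$. The rest of the integral is at most $cR^{-\nu}$, by Lemma 2. Letting $\lambda\to\infty$ and then $R\to\infty$ proves the limit.

It remains to prove (2). Lemma 2 and Fatou's lemma give
$$
\int m\le1,\qquad m\ge\bar m:=\big(1+(|\xi|/R_*)^{2s}\big)^{-1}.
$$
Integration by parts in the definition of $R_*$ yields $\int\bar m=d/(2s)=z/\pi$. Euler's beta integral yields
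$$
\int\bar m=\Big(\frac{R_*}{R_d}\Big)^d\frac z{\sin z},\qquad
\int\bar m|\xi|^{-\nu}=R_d^{-\nu}\Big(\frac{R_*}{R_d}\Big)^{d\gamma}\frac z{\sin\gamma z}.
$$
Hence $(R_*/R_d)^d=(\sin z)/\pi$, and the lower bound follows.

The difference $m-\bar m$ lies in $[0,1]$ and has integral at most $\delta=1-d/(2s)$. Among such functions, the integral against $|\xi|^{-\nu}$ is largest for the indicator of $\{|\xi|\le R_d\delta^{1/d}\}$. Its value there is $R_d^{-\nu}\delta^\gamma/\gamma$, which gives the upper bound. ∎

### A.4 Proof of Theorem 3

*Step 1: a dense class of laws.* Suppose that $\rho$ is continuous and that the singular part of $\mu$ is carried by a compact set $K$ of volume zero. Let $\Pi_n$ be a Poisson process of intensity $n\mu$, and take a cover as in Lemma 1. Let $\rho_j^-$ and $\rho_j^+$ be the infimum and supremum on $U_j$ of the Lebesgue density of $\rho\,d\mathrm{vol}$.

By thinning, we can couple a homogeneous process of intensity $n\rho_j^-$ so that its points in $U_j$ belong to $\Pi_n$. Lemmas 1(a), 1(b) and 3 give
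$$
\liminf_n n^{-\gamma}\mathbb ED(\Pi_n)\ge(1+\epsilon)^{-2}\,b\sum_j(\rho_j^-)^\gamma\int\chi_j^2\,dx .
$$

If $U_j$ misses $K$, then $\Pi_n\cap U_j$ can be included in a homogeneous process of intensity $n\rho_j^+$, and Lemma 1(c) applies. Let $V$ be the union of the remaining balls, and let $G$ be the sum of their kernels $G_j$. Their total contribution is
$$
\operatorname{tr}(P_{\Pi_n}C_G)\le\sum_{i\le|\Pi_n|}\lambda_i(C_G).
$$
Using (4) and $\mathbb E|\Pi_n|^\gamma\le n^\gamma$, we obtain
$$
\limsup_n n^{-\gamma}\mathbb ED(\Pi_n)\le(1+\epsilon)^2\,b\sum_j(\rho_j^+)^\gamma\int\chi_j^2\,dx+c\operatorname{vol}(V)^{\nu/d},
$$
where $c$ is independent of the cover.

As $r\to0$, both sums tend to $\int\rho^\gamma$, and $\operatorname{vol}(V)\to0$. Now let $\epsilon\to0$. By (6), replacing the Poisson sample size by $n$ changes the mean by $O(n^{\gamma/2})$. Therefore

$$
n^{-\gamma}\mathbb ED(S_n)\longrightarrow b\int\rho^\gamma . \tag{8}
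$$

*Step 2: arbitrary laws.* The laws of Step 1 are dense in total variation, by inner regularity and the density of continuous functions in $L^1$. Samples from two laws at distance $\delta$ can be coupled to differ in $\delta n$ positions on average. By (6) and Jensen, the left sides of (8) differ by at most $c\delta^\gamma$. So do the right sides, since $|u^\gamma-v^\gamma|\le|u-v|^\gamma$ and $M$ has finite volume. Thus (8) holds for every $\mu$.

*Step 3: concentration in the sample.* In a product of $n$ probability spaces, the points at Hamming distance at least $t$ from a set of probability at least $1/2$ have probability at most $2e^{-t^2/n}$ [21, Proposition 2.1.1]. Take $t=n^{2/3}$ and use (6). Except with probability $4e^{-n^{1/3}}$, the variable $D(S_n)$ is within $cn^{2\gamma/3}$ of its median. Also $0\le D(S_n)\le cn^\gamma$ always. With (8), this shows that $n^{-\gamma}D(S_n)\to b\int\rho^\gamma$ almost surely and in $L^1$.

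*Step 4: the initial function and the labels.* Let $u_n$ be the minimum-norm interpolant of $f_0$ on $S_n$. Given $S_n$, (3) shows that $\|u_n\|^2$ is a weighted sum of independent squared standard Gaussians. The weights are at most $\|C_\Sigma\|$ and sum to $D=D(S_n)$. Its variance is therefore at most $2\|C_\Sigma\|D$. By [22, Lemma 1],
$$
\mathbb P\Big(\big|\|u_n\|^2-D\big|>2\sqrt{\|C_\Sigma\|Dt}+2\|C_\Sigma\|t\;\Big|\;S_n\Big)\le2e^{-t}.
$$
Taking $t=2\log n$ shows that $n^{-\gamma}(\|u_n\|^2-D)\to0$ almost surely, and the variance bound gives convergence in $L^1$. Finally,
$$
\big|\sqrt{Q(S_n)}-\|u_n\|\big|\le\|P_{S_n}y\|\le\|y\|_{\mathcal H}.
$$
This completes the proof. ∎

### A.5 Proof of Theorem 2

Put $\tilde\Theta=\Theta-\theta(0)$ and $\tilde\Sigma=\Sigma-\sigma(0)$. The endpoint expansions in the next lemma are known [23, 24]. We derive the form needed on $M$.

> **Lemma 4.** Let $d\ge1$. The kernels $\Theta,\tilde\Theta$ have type $(a,\frac{d+1}2)$ and injective operators. The kernels $\Sigma,\tilde\Sigma$ have type $(a',\frac{d+3}2)$, with $a'/a=2(d+1)/(L+1)$. Moreover, $\tilde\Sigma\preceq\tilde\Theta$.

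*Proof.* We have $\kappa_0(t)=\frac12+\frac1\pi\arcsin t$, $\kappa_1'=\kappa_0$, and $\kappa_1(0)=1/\pi$. So both functions have nonnegative Taylor coefficients. All even coefficients of $\kappa_1$ are positive, and its linear coefficient is $1/2$. By the recursion, $\sigma$ and $\theta-\sigma$ have nonnegative coefficients, and all even coefficients of $\sigma$ are positive. This proves positive semidefiniteness of all four kernels, and the last claim.

Suppose that $T_\Theta\phi=0$ or $T_{\tilde\Theta}\phi=0$. Then $\phi$ is orthogonal to all homogeneous polynomials of positive even degree, including $|x|^2=1$. These separate the points of $M$, because $M$ has no antipodal pair. By Stone–Weierstrass, $\phi=0$.

Let $r=|x-x'|<2$ and $\varphi_l=\arccos\sigma^{(l)}(x\cdot x')$, so that $\varphi_0=2\arcsin(r/2)$. On $[0,\pi]$ we can write
$$
1-\kappa_1(\cos\varphi)=\tfrac12\varphi^2E(\varphi)\le1,
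$$
with $E$ smooth, positive, and $E(0)=1$. Hence
$$
\varphi_l=2\arcsin\Big(\tfrac12\varphi_{l-1}\sqrt{E(\varphi_{l-1})}\Big)
$$
is smooth in $r\in[0,2)$ and equals $r+O(r^2)$. Thus $\Theta$ and $\Sigma$ are smooth functions of $r$.

Use $\kappa_0(\cos\varphi)=1-\varphi/\pi$, $\theta^{(l)}(1)=l+1$, and $\kappa_1(\cos\varphi)=\cos\varphi+\varphi^3/(3\pi)+O(\varphi^5)$. The recursion gives
$$
\Theta=L+1-\frac{L(L+1)}{2\pi}r+O(r^2),\qquad
\Sigma=1-\frac{r^2}2+\frac L{3\pi}r^3+O(r^4).
$$
Even powers of $r$ are smooth on $M\times M$. In a chart, $r^2$ is the metric quadratic form in the coordinate difference $h$, plus smooth terms of higher order. Thus odd powers of $r$ have the expansions required in (F3).

Away from the origin, $-|h|$ has Fourier transform $a_d|\xi|^{-d-1}$ with $a_d>0$. Since $\Delta|h|^3=3(d+1)|h|$, the transform of $|h|^3$ is $3(d+1)a_d|\xi|^{-d-3}$. Therefore $a=L(L+1)a_d/(2\pi)$ and $a'=L(d+1)a_d/\pi$. ∎

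Theorem 3 with $s=(d+1)/2$ and $\nu=2$ now gives the limit in Theorem 2, with
$$
c_d=2(d+1)\,b\big(d,\tfrac{d+1}2,2\big).
$$
In (2) we have $\sin z=\sin\frac\pi{d+1}$ and $\sin\gamma z=\sin\frac{3\pi}{d+1}$. As $d\to\infty$, the subtracted term tends to $1/3$ and the right side tends to zero. Stirling's formula gives $R_d^2\sim2\pi d/e$. Hence $c_d\to e/(3\pi)$. ∎

### A.6 Proof of Theorem 1

Let $S_i$ be the part of the sample in $M_i$, and let $n_i$ be its size. Let $K_n$ be the number of observed items. By orthogonality,
$$
\Theta_S=\tilde\Theta_S+\theta(0)\mathbf 1\mathbf 1^\top,\qquad
\Sigma_S=\tilde\Sigma_S+\sigma(0)\mathbf 1\mathbf 1^\top,
$$
where $\tilde\Theta_S$ and $\tilde\Sigma_S$ are block diagonal. Let $\tilde D$ denote the trace functional of $(\tilde\Theta,\tilde\Sigma)$, and put $X=\sum_i\tilde D(S_i)$. By monotonicity, each nonempty block contributes at least the positive value of one point. So $X\ge cK_n\ge c$.

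Averaging over $f_0$ gives
$$
\mathbb E[Q\mid S]=y^\top\Theta_S^{-1}y+\sigma(0)\mathbf 1^\top\Theta_S^{-1}\mathbf 1+\operatorname{tr}(\Theta_S^{-1}\tilde\Sigma_S).
$$
We have $\Theta_S\succeq\tilde\Theta_S$, and constants on $M$ belong to the space of $\tilde\Theta$. So the first two terms are $O(K_n)$, and the third is at most $X$.

For a lower bound, write $\tilde\Theta_S^{-1}-\Theta_S^{-1}=\tilde\Theta_S^{-1/2}F\tilde\Theta_S^{-1/2}$, where $F$ has rank one and $0\preceq F\preceq I$. Since $\tilde\Sigma_S\preceq\tilde\Theta_S$, the third term is at least $X-1$. Keeping just one example also shows that $\mathbb E[Q\mid S]\ge1/(L+1)$. Together these bounds give $\mathbb E[Q\mid S]\asymp X$.

Next, $\mathbb E[\tilde D(S_i)\mid n_i]\asymp n_i^\gamma$ for $n_i\ge1$. For $d\ge3$, this follows from (8) and Lemma 4. For $d=1$, the sum in (5) is bounded because $\nu=2>d$. For $d=0$, there is only one distinct input.

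Put $\psi(t)=\min(t,t^\gamma)$. For the binomial variable $n_i$,
$$
\mathbb E\big[n_i^\gamma\mathbf 1_{\{n_i\ge1\}}\big]\asymp\psi(nq_i).
$$
The upper bound follows from $\mathbb En_i=nq_i$ and Jensen. The lower bound follows from $\mathbb P(n_i\ge1)\ge1-e^{-nq_i}$ and $\mathbb P(n_i\ge\lfloor nq_i\rfloor)\ge1/2$.

Uniformly in $k$ and $\alpha$, we have $q_i\asymp i^{-\beta}$ for $i\le k$ and $q_i\asymp\alpha i^{-\beta}$ for $i>k$. Consequently,

$$
\mathbb EQ\asymp W(n,k)+W(\alpha n,\infty),\qquad W(u,k)=\sum_{i\le k}\psi(ui^{-\beta}). \tag{9}
$$

Here we extended the tail sum to $i\le k$, which adds at most $W(n,k)$. If $\alpha n<1$, the second term is $O(1)$ and is absorbed by $W(n,k)\ge1$.

For $u\ge1$, put $J=\min(k,u^{1/\beta})$. Each term of $W(u,k)$ with $i\le J$ is at least one, and the remaining terms sum to $O(J)$. Hence
$$
W(u,k)\asymp u^\gamma\sum_{i\le J}i^{-\beta\gamma}\asymp
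\begin{cases}
u^\gamma J^{1-\beta\gamma},&\beta\gamma<1,\\
u^\gamma(1+\log J),&\beta\gamma=1,\\
u^\gamma,&\beta\gamma>1.
\end{cases}
$$
These three cases correspond to (i), (ii) and (iii). The last two give the stated estimates after division by $n$. In the first,
$$
\mathbb EQ\asymp n^\gamma\min(k,n^{1/\beta})^{1-\beta\gamma}+(\alpha n)^{1/\beta}.
$$
The first summand changes form at $n=k^\beta$, and the second overtakes it at $n=n_*$. ∎

## B Proofs for the Valuation Method

*Proof of Corollary 4.* Part (a) follows from Theorem 2, since min–max normalization removes a common positive factor.

For (b), couple the pooled sample with an i.i.d. sample of the same size from the limiting mixture. By the law of large numbers for the multinomial counts, they can be made to differ in $o(n)$ points on average. Apply (6), Step 3, and the $L^1$ estimates of Step 4 in Section A.4. Submodularity follows from the concavity of $t^\gamma$. A contributor with $\rho_j=0$ changes no coalition's limiting value.

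For (c), let $Z$ be the probability of $\{\rho\ge t\}$. Let $I_1$ and $I_2$ be the integrals of $\rho^\gamma$ over this set and its complement. The limit is proportional to
$$
I(\alpha)=\Big(\alpha+\frac{1-\alpha}Z\Big)^\gamma I_1+\alpha^\gamma I_2 .
$$
This function is concave, and $I'(0+)=\infty$. Since $I_1\le t^{\gamma-1}Z$ and $I_2>t^{\gamma-1}(1-Z)$, we have $I'(1)=\gamma\big(I_2-\frac{1-Z}ZI_1\big)>0$. So $I$ is strictly increasing. ∎

*Proof of Proposition 5.* Noise adds $\varepsilon^2\,\mathbb E\operatorname{tr}\Theta_S^{-1}$ to $\mathbb EQ$. The entry $(\Theta_S^{-1})_{ii}$ is the least squared norm of a function equal to one at $x_i$ and zero at the other inputs. Let $r_i$ be the distance from $x_i$ to its nearest neighbor.

A smooth bump of radius comparable to $r_i$ has squared $H^{(d+1)/2}$ norm $O(1/r_i)$. Conversely, the expansion of $\Theta$ in Lemma 4 gives $|u(x)-u(x')|^2\le c\|u\|_{\mathcal H}^2|x-x'|$. Thus $(\Theta_S^{-1})_{ii}\asymp1/r_i$.

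Consider either uniform law, and let $V$ be the volume of its support. We have $\mathbb P(r_1\le t)\le cnt^d/V$. For large $n$, the probability $\mathbb P(r_1\le(V/n)^{1/d})$ is at least a positive constant depending only on $d$. Hence, for large $n$,
$$
\mathbb E\operatorname{tr}\Theta_S^{-1}\asymp n^{1+1/d}V^{-1/d},
$$
with constants independent of $V$.

For a small enough ball, the noise contribution of $S^{(2)}$ therefore exceeds that of $S^{(1)}$ by an amount of order $\varepsilon^2n^{1+1/d}$. By Theorem 2, the noiseless contribution of $S^{(1)}$ exceeds that of $S^{(2)}$ by an amount of order $n^{1-2/d}$. Comparing the two proves the claim. ∎

*Proof of Proposition 6.* Section A.6 gives $Q=y^\top\Theta_S^{-1}y\le cK_n$. For the lower bound, keep one example of each observed item. Their Gram matrix is $(\theta(1)-\theta(0))I+\theta(0)\mathbf 1\mathbf 1^\top$, so
$$
Q\ge\frac{\sum_i(y_i-\bar y)^2}{\theta(1)-\theta(0)},
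$$
where the sum and the mean $\bar y$ run over observed items. Given the inputs, the numerator has mean $(K_n-1)/4$. A single example also gives $\mathbb EQ\ge1/(2L+2)$. Therefore
$$
\mathbb EQ\asymp\mathbb EK_n\asymp\sum_i\min(nq_i,1),
$$
which is (9) with $\gamma=0$. ∎
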